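# Entanglement Is Necessary for Sub-Vacuum Sensing of Classical Fields of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor entangled with an idler can read both quadratures of a classical field below the vacuum noise. For natural tasks this gain is usually measured against fixed baselines, which leaves open whether a better idler-free probe would erase it. We prove that none does when the signal's shape is drawn from an overcomplete bank of complex templates and the background exceeds one photon per mode. Every idler-free experiment, with any probe, energy and measurement, can then be simulated from one heterodyne sample, up to an error that vanishes with the overcompleteness. For example, an $n$-mode sensor can beat heterodyne detection on only $O(n)$ of the $n^2$ linear chirps. Both this count and the one-photon threshold are sharp. Every single-mode advantage of Bell measurement over heterodyne detection thus lifts to an advantage over all adaptive idler-free protocols. We also show that photon counting is the optimal idler-free measurement of a bright pulse of random shape. Finally, we prove an explicit exponential entanglement advantage for one property known in advance, a Fourier coefficient of the distribution of the total energy.

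## I. Introduction

Radar receivers, microwave cavities and optical detectors must often prepare their probes before the shape of the incoming field is known. The waveform may be one of many chirps, or it may have been scrambled in propagation. One would still like to resolve its statistics below the vacuum noise.

Cotler, Danielson and Kannan [1] formalized such tasks as Quantum Signal Learning (QSL). Their Bell QSL protocol pairs each sensing mode with an idler in a two-mode squeezed state. It returns the field's displacement with noise $e^{-2r}$, compared with noise $1$ for heterodyne detection. For natural properties, such as a quadrature correlation, they prove speedups over heterodyne and fixed-angle homodyne detection. Their separation from *all* entanglement-free protocols uses a specially modulated prior from Ref. [2]. They argue that so strong a comparison confines the advantage to small and unphysical sets of instances.

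The choice of baseline matters. Grid states resolve both quadratures of a small displacement without an idler [3], and they remove the need for entanglement in some multimode learning problems [4]. An advantage over heterodyne detection therefore need not be an advantage of entanglement.

We show that the two comparisons coincide for signals of unknown shape. Our main results are simulation theorems: they reproduce the whole output of an arbitrary idler-free experiment from that of a vacuum-limited one. They therefore apply to all properties and loss functions at once. We apply them to the correlation task of Ref. [1] and to intensity fluctuations. We then give a non-asymptotic exponential separation for the total energy of the field.

## II. Signal Learning with Unknown Templates

Let $g_t(z)=(\pi t)^{-n}e^{-|z|^2/t}$ be the density of $\mathcal N_{\mathbb C}(0,t)$ on $\mathbb C^n$, with the dimension set by context. In each shot the field draws a displacement $\alpha\in\mathbb C^n$ and maps the probe $\rho$ to $\rho_\alpha=D(\alpha)\rho D(\alpha)^\dagger$. Heterodyne detection of a vacuum probe returns $\alpha+\mathcal N_{\mathbb C}(0,1)$. Bell QSL returns $\alpha+\mathcal N_{\mathbb C}(0,\nu)$, where $\nu=e^{-2r}$ [1]. We write $\|\cdot\|_1$ for the $L^1$ norm, the total mass of a signed measure, or the trace norm.

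**Definition 1 (Idler-free protocol).** In each shot the protocol prepares any state of the $n$ sensing modes, exposes it to the field once, and measures any POVM. Both choices may depend on the earlier classical record.

This is the class called entanglement-free in Ref. [2]. It permits unlimited energy, non-Gaussian states, and entanglement among the sensing modes.

**Definition 2 (Template signal).** Fix a background level $S$ and a noise floor $\epsilon\in(0,1)$. The signal with unit template $u\in\mathbb C^n$ and amplitude $a\in\mathbb C$ is
$$
\alpha=(a+Z)u+b,\qquad Z\sim\mathcal N_{\mathbb C}(0,\epsilon),\qquad b\sim\mathcal N_{\mathbb C}(0,S)\ \text{on }u^\perp ,
$$
with $Z$ and $b$ independent. Its channel is $\mathcal E_{u,a}$.

The structure of interest lies in the matched-filter output $u^\dagger\alpha$, and the other modes carry white clutter. The hard instances of Refs. [1, 2] are also white in all modes but one. Here the law of $a$ is arbitrary, and $\epsilon$ may be as small as desired.

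A *bank* is a probability distribution over templates. We measure how far its templates can be squeezed simultaneously by
$$
\Delta=n\sup_{\|H\|_F=1}\mathbb E_u\,|u^{T}Hu|^2 ,
$$
where $H$ ranges over complex $n\times n$ matrices. An orthonormal basis has $\Delta=1$, and a bank of real templates has $\Delta\ge1$. Squeezing works for both. By contrast, Haar-random templates have $\Delta=2/(n+1)$. For an odd prime $n$, any $M$ of the linear chirps
$$
u_{k,l}(j)=n^{-1/2}e^{2\pi i(kj^2+lj)/n},\qquad j,k,l\in\mathbb Z_n,
$$
taken with equal weights, have $\Delta\le 2n/M$ (App. E.1).

### Universality of vacuum-limited sensing

In post-hoc analysis, the template becomes available only after the measurement.

**Theorem 1 (Heterodyne detection is universal).** *Fix $S>1$, $\epsilon\in(0,1)$ and $A>0$. There are $C,\kappa>0$, depending only on these parameters, with the following property. For every $n$, bank, probe and POVM, let $p_{u,a}$ be the outcome law under $\mathcal E_{u,a}$. There are Markov kernels $K_u$ such that*
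$$
\mathbb E_u\sup_{|a|\le A}\big\|p_{u,a}-K_u[\mathcal N_{\mathbb C}(a,1)]\big\|_1\le C\Delta^\kappa .
$$

If the template is known at readout, better measurements become possible. The choice of probe still does not help.

**Theorem 2 (The vacuum probe is universal).** *Fix $S>1$ and $\epsilon\in(0,1)$. There are $C,\kappa>0$, depending only on $S$ and $\epsilon$, with the following property. For every $n$, bank and probe $\rho$, there are quantum channels $\mathcal R_u$ such that*
$$
\mathbb E_u\sup_{a\in\mathbb C}\big\|\mathcal E_{u,a}(\rho)-\mathcal R_u(\tau_a)\big\|_1\le C\Delta^\kappa .
$$
*Here $\tau_a=\mathbb E_Z|a+Z\rangle\langle a+Z|$ is the single-mode state that a vacuum probe produces in mode $u$.*

**Corollary 1 (A linear budget of templates).** *For each $\delta>0$, an idler-free experiment can be simulated to error $\delta$ from a heterodyne sample, as in Theorem 1, on all but $2(C/\delta)^{1/\kappa}\,n$ of the $n^2$ chirps.*

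Indeed, if $M$ chirps are exceptional, Theorem 1 applied to them alone gives $\delta\le C(2n/M)^\kappa$. Squeezed homodyne detection beats heterodyne detection on $n$ chirps, so the linear count is optimal. The threshold is also sharp, since Theorem 1 fails whenever $S+\epsilon<1$ (App. E.1). Bell QSL has noise $\nu+\epsilon$ on every template, for every $S$.

The proofs rest on three facts. The uncertainty principle bounds the *circular average* of the curvature of a log-density in each complex direction. Sub-vacuum resolution therefore requires anisotropic curvature. After slight smoothing, the total squared anisotropy of any $n$-mode density is $O(n)$, whatever its energy. An overcomplete bank has too many directions for this budget to cover.

## III. Applications

### A. Electromagnetic Correlations and General Properties

Consider a decision problem about an unknown law $P$ on $\mathbb C$, with loss in $[0,1]$ and $P$ in a uniformly tight class. Let $\mathrm{Risk}_N(t)$ be its minimax risk given $N$ samples of $P*g_t$. In the *lifted* problem, shot $i$ applies $\mathcal E_{u_i,a_i}$. The amplitudes $a_i\sim P$ and templates $u_i$ are independent, and $u_i$ is disclosed after the measurement.

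**Corollary 2 (Lifting).** *Fix $S>1$, $\epsilon$ and $N$. As $\Delta\to0$, every adaptive idler-free protocol for the lifted problem has worst-case risk at least $\mathrm{Risk}_N(1)-o(1)$. Heterodyne detection achieves $\mathrm{Risk}_N(1+\epsilon)$, and Bell QSL achieves $\mathrm{Risk}_N(\nu+\epsilon)$. For non-adaptive protocols, the same holds if one random template is shared by all shots.*

As an example, take the task of Ref. [1] in which $a$ is a centered Gaussian with quadrature variances $\sigma^2$ and covariance $\pm c$. Suppose $\sigma^2,\epsilon\le\nu$. The two heterodyne laws have relative entropy
$$
\frac{2c^2}{(\sigma^2+1/2)^2-c^2}\le 8c^2 .
$$
For sufficiently small $\Delta$, every idler-free protocol thus needs $\Omega(1/c^2)$ shots to find the sign. Bell QSL needs $O(e^{-4r}/c^2)$ [1]. The $e^{4r}$ speedup therefore holds against all idler-free protocols. In the same way, the optimal-transport bounds of Ref. [1] need only be evaluated for heterodyne detection.

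### B. Intensity Fluctuations of a Scrambled Pulse

No template needs to be disclosed if the field is bright. Consider a pulse whose shape is randomized in each shot:
$$
\alpha=(R+a+\xi)\,\omega . \tag{1}
$$
Here $\omega$ is uniform on the unit sphere of $\mathbb C^n$, the nominal amplitude $R$ is known, $a$ is a real fluctuation, and $\xi\sim\mathcal N(0,\epsilon/2)$. With a vacuum probe, the total photon count $k$ is Poisson with mean $|\alpha|^2$. For large $R$, the law of $\sqrt k-R$ approaches $\mathcal N(a,\tfrac14+\tfrac\epsilon2)$. The term $\tfrac14$ is shot noise.

**Theorem 3 (Photon counting is universal).** *For all $\epsilon\in(0,1)$ and $A,\delta>0$ there is $n_0$ such that the following holds whenever $n\ge n_0$ and $R^2\ge n_0n$. For every $n$-mode probe, the output state under (1) can be prepared from one sample of $\mathcal N(a,\tfrac14)$, to trace-norm error $\delta$ for all $|a|\le A$. Bell QSL produces a sample of $\mathcal N(a,\tfrac{\nu+\epsilon}2)$ to the same error.*

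For instance, suppose we must distinguish a stable source, $a=0$, from one with random jitter $a=\pm\sigma$, where $\sigma<1$. The two shot-noise-limited laws have $\chi^2$-divergence $\cosh(4\sigma^2)-1$. For $n_0$ large enough, every idler-free protocol therefore needs $\Omega(\sigma^{-4})$ pulses. If $\nu,\epsilon\le\sigma^2$, a second-moment test on Bell data needs $O(1)$.

## IV. Exponential Advantage for a Fixed Property

The exponential separation of Refs. [1, 2] requires a Fourier direction that is hidden while the data are collected. If the direction is known, squeezed homodyne detection suffices. The total energy has no preferred direction, and it gives a separation with nothing hidden. Define
$$
\Psi_\theta(P)=\mathbb E_{\alpha\sim P}\,e^{i\theta|\alpha|^2}.
$$

**Theorem 4 (Shot-noise limit for the total energy).** *Let $n\ge1$, $S>3$ and $s=\sqrt{S+1}-1$.*

1. *For $\alpha\sim g_S$, every single-shot idler-free estimate of $|\alpha|^2$ has mean squared error at least $ns^2$. The photon count has mean squared error $nS$.*
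2. *Suppose $\frac1{nS^2}\le\theta^2\le\frac{s-1}{s^2(s+1)}$. Consider estimating $\Psi_\theta(P)$ to within $1/8$, with probability $2/3$, for every density $P\le2g_S$. Every adaptive idler-free protocol requires*
$$
N\ge\tfrac29\,(1+\theta^2s^2)^n
$$
*shots. Photon counting uses $O\big((1-\theta^2S)^{-n}\big)$ shots. Bell QSL uses $O\big((1-2\nu\theta^2(S+\nu))^{-n}\big)$ shots whenever the base is positive.*

For fixed $S$ and $\theta$, squeezing $r=\frac12\log n$ gives $O(1)$ shots, against $e^{\Omega(n)}$ without an idler. The separation also holds at fixed squeezing. With $S=99$, $\theta^2=1/200$ and 10 dB of squeezing, the lower bound grows as $1.405^n$ and the Bell bound as about $1.11^n$.

When $S\to\infty$ and $\theta^2S\to0$, the lower bound and photon counting have the same exponent, $(1+o(1))\,n\theta^2S$. Bell QSL multiplies this optimal idler-free exponent by $2e^{-2r}$.

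## V. Discussion

For the signals studied here, heterodyne detection and photon counting capture the full power of idler-free sensing. Beating them is therefore an advantage of entanglement, even for a covariance or an intensity fluctuation.

The results have three limitations. Our exponent $\kappa$ is small and tends to zero with $\epsilon$, so Theorems 1–3 are asymptotic statements; only Theorem 4 gives useful numbers at moderate $n$. We do not treat protocols that pass one probe through the field repeatedly. Finally, the upper bounds assume lossless idlers.

It remains to find the optimal dependence on $\Delta$ and $\epsilon$, and the exact background threshold for Theorem 2.

---

# Supplementary Information

## Appendix A: Related Work

**Continuous-variable quantum learning.** Oh et al. [2] proved an exponential idler-free lower bound for post-hoc characteristic-function queries. This advantage was demonstrated in Ref. [5], applied to matched filtering in Ref. [1], and extended to stationary signals in Ref. [6]. These bounds control the response to one sinusoidal modulation with a random wave vector. Theorems 1 and 2 instead determine the whole statistical experiment, for every amplitude law and for finite banks.

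For a prescribed Fourier component, Gaussian sensing is optimal up to constants under an average energy constraint [7]. Ref. [4] gives a general framework for lower bounds, applied one observable and one architecture at a time. The exponential separations of Ref. [8] concern entanglement among qubit sensors, whereas our lower bounds allow arbitrary entanglement among the sensing modes.

**Quantum metrology.** Among single-mode Gaussian probes, squeezing does not improve joint estimation of both quadratures [9]. Entanglement gaps in the Fisher information for stochastic signals at finite energy are studied in Ref. [10]. Our lower bounds assume neither Gaussianity nor an energy bound.

**Typical modes.** The closest predecessor of Theorem 2 is Ref. [11], which shows that heterodyning most modes of a random Gaussian state leaves coherent states on the rest. Ref. [12] shows that small marginals of orthogonally invariant states are nearly mixtures of thermal states. The classical analogue is the Gaussianity of random projections [13]. Our statement holds for an arbitrary fixed state, without symmetry or moment assumptions.

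**Methods.** Reducing correlations by Gaussian observation is the idea behind stochastic localization [14]. We use it through the dissipation of Fisher information [15]. The beamsplitter identity in Lemma 1 is known [16], and the Cauchy–Schwarz step in Lemma 5 follows Barnum and Knill [17].

## Appendix B: Preliminaries

Let $\mathcal N_t(\rho)=\int g_t(\alpha)\rho_\alpha\,d\alpha$. The Husimi function $Q_\rho(\gamma)=\pi^{-n}\langle\gamma|\rho|\gamma\rangle$ is related to the Wigner function by $Q_\rho=W_\rho*g_{1/2}$. For $t\ge1$,
$$
\mathcal N_t(\rho)=\int (Q_\rho*g_{t-1})(\gamma)\,|\gamma\rangle\langle\gamma|\,d\gamma , \tag{B1}
$$
where $g_0$ is the point mass at the origin. We use the Wirtinger derivative $\partial=\frac12(\partial_x-i\partial_y)$.

The constants $C>0$ and $\kappa\in(0,1]$ may change from line to line. They never depend on $n$, the bank, the probe or the measurement. We use Jensen's inequality $\mathbb E X^\kappa\le(\mathbb EX)^\kappa$ without further comment.

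### B.1 An uncertainty principle for idler-free measurements

Say that a smooth positive function $q$ on $\mathbb C^n$ has *width $t$* if $\log q(\gamma)+|\gamma|^2/t$ is plurisubharmonic. Equivalently,
$$
\partial_z\bar\partial_z\log q(\gamma+zu)\ge-1/t
$$
for all $\gamma$ and all unit vectors $u$.

**Lemma 1.** *Let $\rho$ be an $n$-mode state.*

*(a) For $s>0$, the function $Q_\rho*g_s$ has width $1+s$.*

*(b) Let $0\le M\le 1$, and suppose $f(\alpha)=\operatorname{tr}(M\rho_\alpha)$ is not identically zero. For $t\ge1$, the function $f*g_t$ has width $1+t$.*

*Proof.* Let $\sigma$ be positive and trace class, let $s\ge0$, and put $\eta=1/(1+s)$. If $\sigma'$ is the image of $\sigma$ under pure loss with transmissivity $\eta$, then $(Q_\sigma*g_s)(\gamma)=\eta^nQ_{\sigma'}(\sqrt\eta\,\gamma)$. Moreover,
$$
\pi^ne^{|\gamma|^2}Q_{\sigma'}(\gamma)=\big\|\sigma'^{1/2}e^{\gamma\cdot\hat a^\dagger}|0\rangle\big\|^2 .
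$$
Hence $e^{|\gamma|^2/(1+s)}(Q_\sigma*g_s)(\gamma)$ is a sum of squared moduli of entire functions. The logarithm of any positive continuous sum of this kind is plurisubharmonic. This proves (a).

For (b), write $M=\sum_kM_k$ with each $M_k$ positive and of rank one. Then
$$
f_k(\alpha):=\operatorname{tr}(M_k\rho_\alpha)=\operatorname{tr}[(\rho_\alpha\otimes M_k)\,\mathrm{SWAP}] .
$$
The swap is the parity operator of the difference modes $(\hat a-\hat a')/\sqrt2$, and these modes are displaced by $\alpha/\sqrt2$. Let $\sigma_k$ be the reduction of $\rho\otimes M_k$ to them. Then $f_k(\alpha)=(\pi/2)^nW_{\sigma_k}(-\alpha/\sqrt2)$, so
$$
(f_k*g_t)(\gamma)=(\pi/2)^n\,\big(Q_{\sigma_k}*g_{(t-1)/2}\big)(-\gamma/\sqrt2).
$$
By the first paragraph, $e^{|\gamma|^2/(1+t)}(f_k*g_t)(\gamma)$ is a sum of squared moduli of entire functions. Summing over $k$ proves (b). ∎

### B.2 Removing Gaussian smoothing

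**Lemma 2.** *Let $X$ be a signed measure on $\mathbb C$ or a single-mode trace-class operator, with $\|X\|_1\le2$. Write $X_t$ for $X*g_t$ or $\mathcal N_t(X)$, respectively. For $0<\epsilon\le T$,*
$$
\|X_\epsilon\|_1\le4\,\|X_T\|_1^{\epsilon/(4T)} .
$$

*Proof.* We may assume $\|X_T\|_1\le1$. For $\operatorname{Re}z>0$, the kernel $g_z(w)=e^{-|w|^2/z}/(\pi z)$ has $L^1$ norm $|z|/\operatorname{Re}z$. So $F(z)=X_z/z$ is holomorphic, and $\|F\|_1\le4/\epsilon$ on the strip $\epsilon/2\le\operatorname{Re}z\le2T$.

By analytic continuation, $X_z=(X_T)_{z-T}$ for $\operatorname{Re}z>T$. On the right edge of the strip this gives $\|F\|_1\le\|X_T\|_1/T$. The three-lines theorem yields
$$
\|F(\epsilon)\|_1\le\frac4\epsilon\,\|X_T\|_1^{\beta},\qquad \beta=\frac{\epsilon/2}{2T-\epsilon/2}\ge\frac{\epsilon}{4T}. \qquad ∎
$$

## Appendix C: Classicality Along Most Templates

Every mixture of translates of $g_t$ has width $t$. The converse is false, as the Husimi function of a squeezed state shows. We first prove an approximate converse when the anisotropy $\partial^2\log q$ is small. We then show that it is small along most templates.

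### C.1 Rigidity in one mode

**Lemma 3.** *Let $q=\mu*g_s$, where $\mu$ is a probability measure on $\mathbb C$. Suppose that $q$ has width $t$ and that $\int q\,|\partial^2\log q|\le\delta$ for some $\delta>0$. Then there is a probability measure $P$ with*
$$
\|q*g_t-P*g_{2t}\|_1\le C\delta^\kappa .
$$
*The constants are uniform for $s,t$ in compact subsets of $(0,\infty)$.*

*Proof.* By enlarging $C$, we may assume that $\delta$ is small. Let $B_L$ be the disc of radius $L$ about the origin.

*Step 1: Localization.* Draw $Y\sim q$ and $G\sim g_t$ independently. Given $Y+G=w$, the variable $Y-w=-G$ has density
$$
q_w(z)\propto q(w+z)\,e^{-|z|^2/t}.
$$
Put $\ell=\log q_w$ and $\Lambda=1/s+1/t$. The density $q_w$ is a mixture of translates of $g_{1/\Lambda}$. Hence $q_w\le\Lambda/\pi$, and $\ell+\Lambda|z|^2$ is convex. The width assumption gives $\partial\bar\partial\ell\ge-2/t$.

Since $\partial^2|z|^2=0$, we have $\mathbb E_w\int q_w|\partial^2\ell|\le\delta$. Also $\mathbb E_w\,q_w(B_L^c)=e^{-L^2/t}$. For a large $L$, fixed below, put $\tau=e^{-L^2/(2t)}$. Call $w$ *good* if
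$$
\int q_w|\partial^2\ell|\le\sqrt\delta\qquad\text{and}\qquad q_w(B_L^c)\le\tau .
$$
By Markov's inequality, $w$ is good except with probability $\sqrt\delta+\tau$. Fix a good $w$.

*Step 2: The log-density is nearly a circular quadratic.* Some $z_0\in B_L$ satisfies $q_w(z_0)\ge1/(2\pi L^2)$. Midpoint convexity gives
$$
\ell(z)\ge2\ell(z_0)-\ell(2z_0-z)-2\Lambda|z-z_0|^2 .
$$
Together with $q_w\le\Lambda/\pi$, this shows that $|\ell|\le C_1L^2$ on $B_{6L}$, where $C_1$ depends only on $\Lambda$. Since $\ell+\Lambda|z|^2$ is convex, it follows that $\ell$ is $CL$-Lipschitz on $B_{5L}$.

Now choose $L^2=\log(1/\delta)/(10C_1)$ and $h=\delta^{1/10}$. Then
$$
\int_{B_{5L}}|\partial^2\ell|\le e^{C_1L^2}\sqrt\delta=h^4 .
$$
Let $\ell_h$ be the convolution of $\ell$ with a standard nonnegative mollifier of radius $h$. On $B_{4L}$,
$$
|\ell-\ell_h|\le CLh,\qquad|\partial^2\ell_h|\le Ch^2,\qquad|\nabla\partial^2\ell_h|\le Ch,\qquad\partial\bar\partial\ell_h\ge-2/t .
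$$
The third derivatives of the real function $\ell_h$ are linear combinations of $\partial^3\ell_h$, $\bar\partial\partial^2\ell_h$ and their conjugates. They are therefore all $O(h)$. Taylor expansion at the origin gives
$$
|\ell-p|\le\eta:=CL^3h\quad\text{on }B_{4L},
$$
where
$$
p(z)=\ell_h(0)+2\operatorname{Re}[z\,\partial\ell_h(0)]-\lambda|z|^2,\qquad\lambda=-\partial\bar\partial\ell_h(0)\le2/t .
$$
Both $\eta$ and $\tau$ are at most $C\delta^\kappa$.

*Step 3: Tails.* Let $m(E)=\int_Ee^p$. For small $\delta$, Step 2 and the goodness of $w$ give
$$
m(B_{4L}\setminus B_L)\le2\tau\,m(B_L),\qquad 2\tau<1 . \tag{C1}
$$
If $\lambda\le0$, then $e^p$ is subharmonic. Its circular means are then nondecreasing, which contradicts (C1). So $\lambda>0$, and $e^p$ is proportional to the density of $\mathcal N_{\mathbb C}(z_*,1/\lambda)$ for some $z_*$.

Suppose $|z_*|\ge L$. Reflect $B_L$ in its tangent line at $Lz_*/|z_*|$. The image lies in $B_{3L}\setminus B_L$, and the reflection does not decrease $e^p$. This again contradicts (C1), so $|z_*|<L$.

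It follows that $B_L$ lies in $\{|z-z_*|<2L\}$, and that the annulus $\{2L<|z-z_*|<3L\}$ lies in $B_{4L}\setminus B_L$. By (C1),
$$
e^{-4\lambda L^2}-e^{-9\lambda L^2}\le2\tau\,(1-e^{-4\lambda L^2}),
$$
and hence $e^{-4\lambda L^2}\le2\tau$. So both $q_w$ and the Gaussian put mass at most $2\tau$ outside $B_{4L}$. Inside that disc their densities are proportional up to a factor $e^{\pm\eta}$. Therefore
$$
\|q_w-\mathcal N_{\mathbb C}(z_*,1/\lambda)\|_1\le C(\eta+\tau).
$$

*Step 4: Reflection.* The variable $Y-G=w+2(Y-w)$ has law $q*g_t$. Given a good $w$, its law is within $C(\eta+\tau)$ of a circular Gaussian of variance $4/\lambda\ge2t$. That Gaussian equals $P_w*g_{2t}$ for a probability measure $P_w$. For the remaining $w$, let $P_w$ be the point mass at the origin. Then $P=\mathbb E_wP_w$ satisfies the claim. ∎

The construction of $P$ is explicit, so it is measurable in any parameters on which $q$ depends.

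### C.2 The anisotropy budget

**Lemma 4.** *Fix $s_1,v>0$. Let $\mu$ be a probability measure on $\mathbb C^n$ such that $\mu*g_s$ has width $s+v$ for all $s\in[s_1,2s_1]$. Then some $s$ in this interval has the following property.*

*Draw $\gamma\sim\mu*g_s$ independently of the template $u$, and let $\gamma_\perp$ be its projection onto $u^\perp$. Let $q_{u,\gamma_\perp}$ be the conditional density of $u^\dagger\gamma$. There are probability measures $P_{u,\gamma_\perp}$ on $\mathbb C$ with*
$$
\mathbb E_{u,\gamma_\perp}\big\|q_{u,\gamma_\perp}*g_{s+v}-P_{u,\gamma_\perp}*g_{2(s+v)}\big\|_1\le C\Delta^\kappa ,
$$
*where $C$ and $\kappa$ depend only on $s_1$ and $v$.*

*Proof.* Put $q_s=\mu*g_s$ and $J(s)=\int q_s|\nabla\log q_s|^2$, using real derivatives on $\mathbb R^{2n}$. Convexity of Fisher information gives $J(s)\le4n/s$. In our normalization, the dissipation identity [15] reads
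$$
-J'(s)=\tfrac12\int q_s\,\|\nabla^2\log q_s\|_F^2 .
$$
Hence
$$
\int_{s_1}^{2s_1}ds\int q_s\,\|\nabla^2\log q_s\|_F^2\le 8n/s_1 .
$$
It suffices to use the identity for compactly supported $\mu$, since this inequality extends to all $\mu$ by truncation and Fatou's lemma.

Let $H_{jk}(\gamma)=\partial_j\partial_k\log q_s(\gamma)$. Expanding in real derivatives shows that $8\|H\|_F^2\le\|\nabla^2\log q_s\|_F^2$. So some $s\in[s_1,2s_1]$ satisfies $\mathbb E_\gamma\|H(\gamma)\|_F^2\le n/s_1^2$. By the definition of $\Delta$,
$$
\mathbb E_{u,\gamma}|u^TH(\gamma)u|\le\sqrt\Delta/s_1 . \tag{C2}
$$

We have $q_{u,\gamma_\perp}(z)\propto q_s(\gamma_\perp+zu)$. This density is a mixture of translates of $g_s$, it has width $s+v$, and
$$
\partial_z^2\log q_{u,\gamma_\perp}(z)=u^TH(\gamma_\perp+zu)\,u .
$$
Apply Lemma 3 with $t=s+v$ and $\delta=\sqrt\Delta+\int q_{u,\gamma_\perp}|\partial^2\log q_{u,\gamma_\perp}|$. Averaging with (C2) completes the proof. ∎

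## Appendix D: Simulation of Idler-Free Experiments

### D.1 Proof of Theorem 2

By Lemma 1(a), Lemma 4 applies to $\mu=Q_\rho$ with $v=1$ and $s_1=(S-1)/2$. It supplies a value $s\le S-1$.

By (B1), the clutter channel on $u^\perp$ can be implemented as follows. Heterodyne those modes and add noise $\mathcal N_{\mathbb C}(0,s)$, obtaining $\gamma_\perp$. Then prepare the state $\mathcal N_{S-1-s}(|\gamma_\perp\rangle\langle\gamma_\perp|)$.

Let $\sigma$ be the state of the probe's mode $u$ conditioned on $\gamma_\perp$. Then $Q_\sigma*g_s=q_{u,\gamma_\perp}$, and
$$
\mathcal E_{u,a}(\rho)=\mathbb E_{\gamma_\perp}\Big[D(a)\mathcal N_\epsilon(\sigma)D(a)^\dagger\otimes\mathcal N_{S-1-s}(|\gamma_\perp\rangle\langle\gamma_\perp|)\Big]. \tag{D1}
$$

Put $\sigma'=\int|z\rangle\langle z|\,P_{u,\gamma_\perp}(dz)$ and $T=2(s+1)$. By (B1), the states $\mathcal N_T(\sigma)$ and $\mathcal N_T(\sigma')$ are mixtures of coherent states with densities $q_{u,\gamma_\perp}*g_{s+1}$ and $P_{u,\gamma_\perp}*g_T$. Lemma 4 bounds their average distance, and Lemma 2 then gives
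$$
\mathbb E_{u,\gamma_\perp}\|\mathcal N_\epsilon(\sigma-\sigma')\|_1\le C\Delta^\kappa .
$$

Define $\mathcal R_u$ as follows. Sample $\gamma_\perp$ and $z\sim P_{u,\gamma_\perp}$, displace the input by $z$, and prepare the other modes as in (D1). Then $\mathcal R_u(\tau_a)$ is (D1) with $\sigma$ replaced by $\sigma'$. The resulting error bound does not depend on $a$. ∎

### D.2 Proof of Theorem 1

*Step 1: Finitely many outcomes.* The laws $p_{u,a}$ with $|a|\le A$ are absolutely continuous with respect to the outcome law under $\alpha\sim g_S$. They depend continuously on $(u,a)$, so their densities form a compact subset of $L^1$. Conditional expectations on finite partitions approximate such a set uniformly. The full outcome can thus be simulated to any accuracy from a finite coarse-graining. We therefore assume that the POVM $\{M_y\}$ is finite, and discard outcomes of probability zero.

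*Step 2: Width of the posterior.* Let $S_0=S-\epsilon$ and draw $a\sim g_{S_0}$. Then $\alpha\sim g_S$ for every $u$. So neither the outcome law $p(y)$ nor the posterior
$$
\mu_y\propto f_y\,g_S,\qquad f_y(\alpha)=\operatorname{tr}(M_y\rho_\alpha),
$$
depends on $u$. Completing the square gives
$$
(\mu_y*g_s)(\gamma)\propto e^{-|\gamma|^2/(S+s)}\,(f_y*g_t)\Big(\frac{S\gamma}{S+s}\Big),\qquad t=\frac{Ss}{S+s}.
$$
For $s\ge s_1:=S/(S-1)$ we have $t\ge1$. With $v=S/(S+1)$, one checks that
$$
\frac1{S+s}+\frac{S^2}{(S+s)^2(1+t)}=\frac1{s+v}.
$$
Lemma 1(b) therefore shows that $\mu_y*g_s$ has width $s+v$.

*Step 3: Posterior of the amplitude.* Write $\approx$ for equality up to an $L^1$ error of $C\Delta^\kappa$, averaged over $u$ and $y$. Let $\mu_{y,u}$ be the law of $x=u^\dagger\alpha$ given $y$. Apply Lemma 4 to $\mu_y$ and average over $\gamma_\perp$. This gives probability measures $P_{y,u}$ with
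$$
(\mu_{y,u}-P_{y,u}*g_v)*g_{2s+v}\approx0 ,
$$
where $s\in[s_1,2s_1]$ may depend on $y$. By Lemma 2, we may replace the variance $2s+v$ by $\epsilon'=\epsilon S/S_0\le s_1$.

Given $x$ and $y$, the amplitude $a$ has the law of $(S_0/S)\big(x+\mathcal N_{\mathbb C}(0,\epsilon')\big)$. Let $P'_{y,u}$ be $P_{y,u}$ rescaled by $S_0/S$. Then
$$
\mathrm{Law}(a\mid y,u)\approx P'_{y,u}*g_w,\qquad w=\frac{S_0^2}{S^2}(v+\epsilon')=\frac{S_0(1+\epsilon)}{S+1}. \tag{D2}
$$
Put $v_0=S_0/(S_0+1)$, and note that $v_0<w<S_0$.

*Step 4: The simulator.* Let $\bar P_u=\sum_yp(y)P'_{y,u}$. Averaging (D2) over $y$ gives $(\bar P_u-g_{S_0-w})*g_w\approx0$. By Lemma 2,
$$
\bar P_u*g_{w-v_0}\approx g_{S_0-v_0}. \tag{D3}
$$

Consider the Markov chain
$$
y\sim p,\qquad m\sim P'_{y,u}*g_{w-v_0},\qquad a\sim\mathcal N_{\mathbb C}(m,v_0).
$$
By (D2), it reproduces the true law of $(y,a)$ up to $\approx$. Let $\tilde K_u(y\mid m)$ be its conditional law of $y$ given $m$. Keep the conditional laws of $y$ and $a$ given $m$, but change the marginal of $m$ to $g_{S_0-v_0}$. By (D3), the joint law is unchanged up to $\approx$.

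In the modified chain, $(a,m)$ has exactly the law of $(a,v_0\zeta)$, where $a\sim g_{S_0}$ and $\zeta\sim\mathcal N_{\mathbb C}(a,1)$. Define
$$
K_u(y\mid\zeta)=\tilde K_u(y\mid v_0\zeta),\qquad e_u(a)=\|p_{u,a}-K_u[\mathcal N_{\mathbb C}(a,1)]\|_1 .
$$
We have shown that $\mathbb E_u\int g_{S_0}\,e_u\le C\Delta^\kappa$.

*Step 5: Uniformity in $a$.* The two laws in $e_u(a)$ are images of $\mathcal N_{\mathbb C}(a,\epsilon)$ and $\mathcal N_{\mathbb C}(a,1)$ under Markov kernels that do not depend on $a$. So $e_u$ is Lipschitz, with a constant depending only on $\epsilon$. Let $e_*\le2$ be its maximum on $|a|\le A$. Then $e_u\ge e_*/2$ on a disc of radius $e_*/C$ about the maximizer, and hence $e_*^3\le C\int g_{S_0}\,e_u$. Averaging over $u$ proves the theorem. ∎

### D.3 Proof of Corollary 2

Given the earlier record, the next probe and POVM are fixed, and the next template and amplitude are independent of them. Theorem 1 simulates that shot from one sample of $P*g_1$, with the simulator drawing the template itself. Replacing the shots one at a time changes the law of the whole record by at most
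$$
N\big(C\Delta^\kappa+2P(|a|>A)\big)
$$
in $L^1$. Choose $A$ by tightness, and then let $\Delta\to0$.

For a non-adaptive protocol with a shared template, sum the single-shot errors at fixed $u$ before averaging. For the upper bounds, apply $u_i^\dagger$ to the heterodyne or Bell outcome. This gives a sample of $P*g_{1+\epsilon}$ or $P*g_{\nu+\epsilon}$, respectively. ∎

## Appendix E: Examples of Entanglement Advantage

### E.1 Template banks and sharpness

For Haar-random $u$, the operator $\mathbb E(uu^\dagger)^{\otimes2}$ is $2/(n(n+1))$ times the projector onto the symmetric subspace. Hence $\Delta=2/(n+1)$.

For chirps, an unordered pair in $\mathbb Z_n$ is determined by its sum and its sum of squares. Orthogonality of characters gives
$$
\sum_{k,l}|u_{k,l}^THu_{k,l}|^2=\sum_j|H_{jj}|^2+\sum_{i<j}|H_{ij}+H_{ji}|^2\le2\|H\|_F^2 .
$$
So any $M$ chirps have $\Delta\le2n/M$.

The $n$ chirps with $k=0$ are orthonormal. Squeezing and homodyning each of these modes gives $\operatorname{Re}a$ with variance arbitrarily close to $\epsilon/2$. This is below the heterodyne variance $1/2$. For small $\delta$, Corollary 1 must therefore allow at least $n$ exceptions.

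For the threshold, squeezed homodyne detection measures the vector $\operatorname{Re}\alpha$ to any accuracy. From it one computes
$$
2u^\dagger\operatorname{Re}\alpha=a+Z+\overline{(a+Z)\,u^Tu+u^Tb},\qquad u^Tb\sim\mathcal N_{\mathbb C}\big(0,S(1-|u^Tu|^2)\big).
$$
For Haar-random templates, $u^Tu\to0$ in probability as $n\to\infty$. The statistic thus tends in law to $\mathcal N_{\mathbb C}(a,S+\epsilon)$. If $S+\epsilon<1$, it distinguishes $a=0$ from $a=A$ strictly better than a heterodyne sample can. So Theorem 1 fails in this range.

### E.2 Proof of Theorem 3

Use Haar-random templates and $S=2$. Let $\eta\sim\mathcal N(0,1/(8\epsilon))$, and consider the template signal
$$
\alpha'=(R_1+a+i\eta+Z)u+b .
$$
Its law is unitarily invariant. With $\xi=\operatorname{Re}Z$, its length is
$$
|\alpha'|=\sqrt{(R_1+a+\xi)^2+V},\qquad V=(\eta+\operatorname{Im}Z)^2+|b|^2 .
$$
The variable $V$ is independent of $\xi$, and its mean and variance are $O_\epsilon(n)$. Choose $R_1=\sqrt{R^2-\mathbb EV}$.

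As $n_0\to\infty$, both $V/R^2$ and $(V-\mathbb EV)/R$ tend to zero in probability. Hence the map $x\mapsto\sqrt{(R_1+x)^2+V}-R$ tends in probability to the identity, in $C^1$ on bounded intervals. By a change of variables, the law of $|\alpha'|-R$ tends to $\mathcal N(a,\epsilon/2)$ in $L^1$, uniformly for $|a|\le A$. Both $\alpha'$ and the signal (1) have a uniform direction independent of their length. Their laws therefore become arbitrarily close in $L^1$.

By Theorem 2, the probe's output under $\alpha'$ is within $C(2/(n+1))^\kappa$ of the channel $\mathbb E_u\mathcal R_u$ applied to $\mathbb E_\eta\tau_{R_1+a+i\eta}$. The latter is a Gaussian state. Its Wigner function has mean $R_1+a$, and its real and imaginary parts have variances
$$
\tfrac14+\tfrac\epsilon2\qquad\text{and}\qquad V_p=\tfrac14+\tfrac\epsilon2+\tfrac1{8\epsilon}.
$$
A centered Gaussian state with variances $\epsilon/2$ and $V_p$ exists, because their product is at least $1/16$. Displacing it by $R_1+X$, with $X\sim\mathcal N(a,\frac14)$, prepares the required state exactly. This proves the simulation claim.

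A Bell outcome $\zeta$ satisfies $|\zeta|=\sqrt{(R+a+\xi')^2+V'}$. Here $\xi'\sim\mathcal N(0,\frac{\nu+\epsilon}2)$, and $V'$ is independent of $\xi'$ with mean and variance $O(n)$. The same change of variables shows that the law of $|\zeta|-\sqrt{R^2+\mathbb EV'}$ tends to $\mathcal N(a,\frac{\nu+\epsilon}2)$ in $L^1$. ∎

### E.3 Proof of Theorem 4

Write $I=|\alpha|^2$. The choice $s=\sqrt{S+1}-1$ gives $s>1$ and $S-s=s(s+1)$.

**Lemma 5.** *Let $\alpha\sim g_S$, and let $y$ be the outcome of any single idler-free shot. If $\theta^2\le\frac{s-1}{s^2(s+1)}$, then*
$$
\mathbb E_y\big|\mathbb E[e^{i\theta I}\mid y]\big|^2\le(1+\theta^2s^2)^{-n}.
$$

*Proof.* Write $\alpha=\gamma+b$, with independent $\gamma\sim g_{S-s}$ and $b\sim g_s$. Conditioning also on $\gamma$ can only increase the left side. For fixed $\gamma$, the outcome $y$ comes from some POVM $M$ applied to $\rho_b$, and the target is $h_\gamma(b)=e^{i\theta|\gamma+b|^2}$.

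*Step 1: One measurement for all $\gamma$.* Let $\bar\rho=\mathcal N_s(\rho)$. On its support, define the pretty good measurement $G$ by
$$
\bar\rho^{1/2}G(E)\bar\rho^{1/2}=\int_Eg_s(b)\rho_b\,db .
$$
Let $b'$ be its outcome on $\rho_b$. The law of $(b,b')$ does not depend on $\gamma$.

Consider the positive semidefinite form $\langle X,Y\rangle=\operatorname{tr}(X^\dagger\bar\rho^{1/2}Y\bar\rho^{1/2})$. At fixed $\gamma$, put
$$
\phi(y)=\mathbb E[h_\gamma(b)\mid y,\gamma],\qquad X=\int\phi\,dM,\qquad Y=\int h_\gamma\,dG .
$$
Then
$$
\langle X,Y\rangle=\mathbb E|\phi|^2,\qquad\langle X,X\rangle\le\mathbb E|\phi|^2,\qquad\langle Y,Y\rangle=\mathbb E\big[h_\gamma(b)\overline{h_\gamma(b')}\big].
$$
The inequality holds because $\operatorname{tr}[M(dy)\bar\rho^{1/2}M(dy')\bar\rho^{1/2}]$ is a coupling of the law of $y$ with itself. Cauchy–Schwarz now gives $\mathbb E|\phi|^2\le\langle Y,Y\rangle$.

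We have
$$
h_\gamma(b)\overline{h_\gamma(b')}=e^{i\theta(|b|^2-|b'|^2)}\,e^{2i\theta\operatorname{Re}\gamma^\dagger(b-b')} .
$$
Averaging over $\gamma$ therefore bounds the left side of the lemma by
$$
\mathbb E\,e^{-\lambda|b-b'|^2},\qquad\lambda=\theta^2s(s+1)\le1-1/s .
$$

*Step 2: No measurement localizes $b$.* Fix an event for $b'$ with positive probability and likelihood $f(b)$, and fix a point $m\in\mathbb C^n$. Let $F(x)$ be the conditional expectation of $e^{-x|b-m|^2}$ given the event.

The quantity $-(\log F)'(x)$ is the second moment about $m$ of a density proportional to $f(b)\,g_t(b-\gamma_0)$. Here $1/t=1/s+x$ and $\gamma_0=txm$. For $0\le x\le\lambda$ we have $t\ge1$. By Lemma 1(b), the total variance of this density is
$$
nt+t^2\sum_j\partial_j\bar\partial_j\log(f*g_t)(\gamma_0)\ \ge\ \frac{nt}{1+t}=\frac n{1+1/s+x}.
$$
The second moment is at least the variance. Integrating from $0$ to $\lambda$ gives
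$$
F(\lambda)\le\Big(1+\frac{\lambda s}{s+1}\Big)^{-n}=(1+\theta^2s^2)^{-n}.
$$
Apply this bound to the cells of a grid for $b'$, with $m$ the center of each cell. Letting the mesh tend to zero gives the same bound on $\mathbb E\,e^{-\lambda|b-b'|^2}$. ∎

*Proof of part 1.* Let $I'$ be a conditionally independent copy of $I$ given $y$. The left side of Lemma 5 equals
$$
\mathbb E\cos\big(\theta(I-I')\big)\ge1-\theta^2\,\mathbb E\operatorname{Var}(I\mid y).
$$
Letting $\theta\to0$ gives $\mathbb E\operatorname{Var}(I\mid y)\ge ns^2$. The photon count is Poisson with mean $I$, so its mean squared error is $\mathbb EI=nS$.

*Lower bound in part 2.* Choose $\varphi$ so that $\psi(\alpha)=\cos(\theta I+\varphi)$ has mean zero under $P_0=g_S$. Then $P_1=(1+\psi)g_S$ is a density bounded by $2g_S$. Since $\mathbb E_{P_0}e^{2i\theta I}=(1-2i\theta S)^{-n}$ and $n\theta^2S^2\ge1$,
$$
|\Psi_\theta(P_1)-\Psi_\theta(P_0)|\ge\mathbb E_{P_0}\psi^2\ge\tfrac12\big(1-5^{-1/2}\big)>\tfrac14 .
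$$
A successful estimator therefore distinguishes $P_0$ from $P_1$, and the two records must have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

In any one shot, the likelihood ratio of the outcome is $1+\mathbb E_{P_0}[\psi\mid y]$. Lemma 5 bounds the $\chi^2$-divergence, and hence the relative entropy, by $(1+\theta^2s^2)^{-n}$. This holds for every earlier record. The chain rule gives $N(1+\theta^2s^2)^{-n}\ge2/9$.

*Upper bounds in part 2.* The assumption on $\theta$ implies $\theta^2S<1$. For the photon count $k$, the statistic $(1+i\theta)^k$ has conditional mean $e^{i\theta I}$. Its second moment is
$$
\mathbb E_Pe^{\theta^2I}\le2(1-\theta^2S)^{-n}.
$$

For a Bell outcome $\zeta$, a Gaussian integral shows that
$$
(1+i\theta\nu)^{-n}\exp\Big(\frac{i\theta|\zeta|^2}{1+i\theta\nu}\Big)
$$
also has conditional mean $e^{i\theta I}$. Its squared modulus is at most $e^{2\nu\theta^2|\zeta|^2}$. Since $\zeta$ has density at most $2g_{S+\nu}$, its second moment is at most $2(1-2\nu\theta^2(S+\nu))^{-n}$. Chebyshev's inequality for the sample means gives both upper bounds. ∎
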